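\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{asu}{Assumption}

\newcommand{\cl}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\E}{\bb{E}}
\newcommand{\PP}{\bb{P}}
\newcommand{\bk}{\mathbf{k}}

\begin{document}

\begin{center}
{\LARGE \bf Every law is a limit of multiple Wiener-It\^o\\[4pt] integrals of growing even order}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the possible limits of a single multiple Wiener-It\^o integral whose order tends to infinity, when no bound is imposed on its variance. Along even orders, the limits in probability are exactly the even Wiener functionals, and every probability law is a weak limit. Along odd orders one obtains exactly the odd functionals and the symmetric laws. In particular, a multiple integral can be close to the constant $1$ with probability close to $1$. We give consequences for multiple empirical integrals and degenerate U-statistics of slowly growing order, for lacunary chaos series, and for Laplace eigenfunctions in high dimension. We also show that if the variances stay bounded, then every limit law is absolutely continuous away from the origin.
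\end{abstract}

Mathematics Subject Classification (2020) 60F05 (1st); 60H05, 60H07 (2nd)

\section{Introduction}\label{s:intro}

Let $W$ be a Brownian random measure with a non-atomic control measure $\mu$ on a space $(E,\cl{E})$. The \emph{$k$-th Wiener chaos} $\cl{H}_k$ consists of the multiple Wiener-It\^o integrals \cite{ito}
\[
I_k(f)=\int_{E^k}' f(u_1,\ldots,u_k)\,W(du_1)\cdots W(du_k),\qquad f\in L^2(\mu^k),
\]
the prime indicating that diagonals are omitted. These variables arise as limits of degenerate U-statistics \cite{dm} and of multiple integrals of empirical measures. Bai and Chen \cite{bc} showed that, in a suitable triangular array, a sum of multiple empirical integrals of orders $0,1,\ldots,K_n$ converges in law to a prescribed square-integrable chaos series, provided that $K_n\to\infty$ slowly enough. Square summability makes the terms of high order negligible in their theorem. In this paper we ask what one such term can do when it is not negligible:
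\begin{quote}
\emph{What are the possible limits of $I_k(f_k)$ as $k\to\infty$?}
\end{quote}

For a fixed order the limits are severely restricted. On $\cl{H}_k$, convergence in probability is equivalent to convergence in $L^2$, and tightness implies boundedness of all moments (\cite{schreiber}, \cite[Chapter 6]{janson}). Hence for $k\ge1$ every limit law is centered. A limit law is either $\delta_0$ or absolutely continuous \cite{np13}, and it is the law of a Gaussian polynomial of degree at most $k$, possibly in infinitely many variables (\cite{np12} for $k=2$, \cite{hmp} in general). Gaussian limits are characterized by the fourth moment theorem \cite{nupe}. The constants in the underlying moment inequalities grow exponentially with $k$, so these results do not apply to growing orders. The limit theorems for growing orders that we know of concern particular sequences, notably elementary symmetric polynomials of i.i.d.\ variables \cite{ms,major}.

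One might still expect some restrictions that hold uniformly in $k$. An element of $\cl{H}_k$ is an eigenfunction of the Ornstein-Uhlenbeck operator, and eigenfunctions oscillate. On a fixed compact real-analytic manifold, every non-constant Laplace eigenfunction takes each sign on a proportion of the volume that is bounded below independently of the eigenvalue. This is the quasi-symmetry theorem of Donnelly and Fefferman \cite{df}; see also \cite{nps,mt,mw}.

Our main result, Theorem \ref{thm:main}, shows that when the variance is left free, the only surviving restriction is parity: replacing $W$ by $-W$ multiplies $I_k(f)$ by $(-1)^k$. Every even measurable functional of $W$ is a limit in probability of integrals $I_k(f_k)$ along the even integers, and every odd functional is such a limit along the odd integers. Thus every probability law occurs as a limit, and the probability that a multiple integral is positive can be arbitrarily close to $1$. In the setting of \cite{bc}, a single multiple empirical integral of slowly growing even order can converge to any law (Corollary \ref{cor:emp}). It also follows that the quasi-symmetry constants of round spheres and standard flat tori tend to zero as the dimension grows (Corollary \ref{cor:eig}). Propositions \ref{prop:var} and \ref{prop:rate} go in the opposite direction. Bounded variance forces regularity of the limit, whatever the orders, and the approximation of a non-zero constant cannot be faster than polynomial in $k$.

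Theorem \ref{thm:main} should be compared with the classical theorems of Men'shov and Talalyan on the representation of measurable functions by orthogonal series (see \cite{talalyan}). In that theory one uses long blocks of frequencies, and correspondingly it is easy to see that the whole tail $\bigoplus_{l\ge k}\cl{H}_l$ is dense for convergence in probability. Here only one eigenspace is available.

The proof has two steps. We first show that a product of $n$ independent Gaussian variables can be approximated in $L^\alpha$, $0<\alpha<1$, by multiple integrals of orders much larger than $n$. Sums of independent copies of such products have stable limits, as is known from the theory of random exponentials \cite{bbm,cm}. Combining the two facts, we find that one and the same Cauchy variable can be approximated simultaneously in chaoses whose orders have any prescribed ratios. In the second step we use such variables as the increments of a martingale transform. Each increment supplies exactly the order that is missing from each chaos component of its coefficient, so the transform stays in a single chaos. We then stop a Cauchy random walk when it comes close to $1$. Stopping a recurrent process at a target is the device used by Dudley \cite{dudley} to represent Wiener functionals as It\^o integrals.

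Section \ref{s:pre} fixes the notation and recalls standard facts. The results are stated in Section \ref{s:main} and proved in Section \ref{s:proofs}.

\section{Preliminaries}\label{s:pre}

\subsection{Notation and assumptions}

We write $\bb{N}_0=\{0,1,\ldots\}$ and $\bb{N}_+=\{1,2,\ldots\}$. Convergence in law is denoted by $\Rightarrow$. Convergence in probability is metrized by $\|X\|_0=\E\min(|X|,1)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Throughout, $(E,\cl{E},\mu)$ is a non-atomic $\sigma$-finite measure space with $\mu(E)>0$. The Brownian random measure $W$ is the centered Gaussian process, indexed by the sets of finite measure, with $\E W(A)W(B)=\mu(A\cap B)$.

Let $L^0(W)$ be the space of real random variables measurable with respect to $W$. Any $X\in L^0(W)$ has the form $\Phi(W(B_1),W(B_2),\ldots)$ with $\Phi$ measurable. Since $-W$ has the same law as $W$, the variable $\check X=\Phi(-W(B_1),-W(B_2),\ldots)$ is well defined almost surely and has the same law as $X$. We call $X$ \emph{even} if $\check X=X$ and \emph{odd} if $\check X=-X$, and we put
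\[
X^{\mathrm{even}}=\tfrac12(X+\check X),\qquad X^{\mathrm{odd}}=\tfrac12(X-\check X).
\]

The following setting, taken from \cite{bc}, is needed only for Corollary \ref{cor:emp}(i).

\begin{asu}\label{asu}
We have $\mu(E)=\infty$. For each $n$, the points $X_{n,1},\ldots,X_{n,n}$ are i.i.d.\ in $E$ with law $P_n$. There are numbers $a_n\to\infty$ with $a_n/n\to0$ such that $(n/a_n)P_n(B)$ increases to $\mu(B)$ for every $B\in\cl{E}$.
\end{asu}

\subsection{Multiple integrals and homogeneous sums}

A kernel on $E^k$ is \emph{simple} if it is a finite linear combination of indicators of sets $A_1\times\cdots\times A_k$, where $A_1,\ldots,A_k$ are disjoint and have finite measure. A \emph{homogeneous sum of order $k$} is a variable
\[
\sum_{S\subset\{1,\ldots,d\},\ |S|=k}c_S\prod_{i\in S}\xi_i,\qquad c_S\in\bb{R},
\]
where $\xi_i=I_1(e_i)$ and $e_1,\ldots,e_d$ are orthonormal in $L^2(\mu)$. The $\xi_i$ are i.i.d.\ standard normal. Because $L^2(\mu)$ is infinite-dimensional, any such finite family can be extended to an infinite one. We set $\cl{H}_0=\bb{R}$ and write $H_m$ for the Hermite polynomials of the standard normal law. The following facts can be found in \cite[Chapter 1]{nualart}.

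\begin{enumerate}[(F1)]
\item The square-integrable elements of $L^0(W)$ form the orthogonal sum of the spaces $\cl{H}_k$, and $\check F=(-1)^kF$ for $F\in\cl{H}_k$.
\item We have $\prod_iH_{m_i}(\xi_i)\in\cl{H}_{\sum_i m_i}$. In particular, homogeneous sums of order $k$ belong to $\cl{H}_k$.
\item Integrals of simple kernels are dense in $\cl{H}_k$ for the $L^2$ norm. Finitely many such integrals, of any orders, are homogeneous sums in a common family $(\xi_i)$.
\item If $k$ is even, a polynomial of degree at most $D$ in elements of $\cl{H}_k$ belongs to $\cl{H}_0\oplus\cl{H}_2\oplus\cdots\oplus\cl{H}_{Dk}$.
\item Let $F$ be a homogeneous sum of order $k$, viewed as a polynomial on $\bb{R}^d$ with the standard Gaussian measure. If $g$ is smooth and $g$, $\nabla g$ have polynomial growth, then
\begin{equation}\label{eq:ibp}
k\,\E[Fg]=\E\langle\nabla F,\nabla g\rangle .
\end{equation}
Moreover $\E|\nabla F|^2=k\,\E F^2$ and $\E|\nabla^2F|^2=k(k-1)\E F^2$. Here $|\nabla^jF|$ is the Euclidean norm of the tensor of $j$-th derivatives.
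\end{enumerate}

Under Assumption \ref{asu}, let $W_n=a_n^{-1/2}\sum_{i=1}^n(\delta_{X_{n,i}}-P_n)$. The \emph{multiple empirical integral} $I_k^{(n)}(f)$ is the integral of $f$ against $W_n^{\otimes k}$ off the diagonals. By \cite[Lemma 4.7]{bc}, for fixed $k$ and $f\in L^2(\mu^k)$,
\begin{equation}\label{eq:bc}
I_k^{(n)}(f)\Rightarrow I_k(f)\qquad\text{as }n\to\infty .
\end{equation}

\section{Main results}\label{s:main}

\begin{thm}\label{thm:main}
For every $X\in L^0(W)$ there are simple kernels $f_k$ on $E^k$, $k\in\bb{N}_+$, such that as $k\to\infty$,
\[
I_{2k}(f_{2k})\to X^{\mathrm{even}}\quad\text{and}\quad I_{2k+1}(f_{2k+1})\to X^{\mathrm{odd}}\qquad\text{in probability.}
\]
In particular, $I_k(f_k)+I_{k+1}(f_{k+1})\to X$ in probability. Conversely, a limit in probability of multiple integrals of even orders is even, and a limit in probability of multiple integrals of odd orders is odd.
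\end{thm}

The proof occupies Sections \ref{s:cauchy} and \ref{s:limit}. The four corollaries below are derived at the end of Section \ref{s:limit}. The first identifies the limit laws.

\begin{cor}\label{cor:law}
Let $r\in\bb{N}_+$. Every probability law on $\bb{R}^r$ is the weak limit, as $k\to\infty$ through the even integers, of the laws of vectors $(I_k(f_{k,1}),\ldots,I_k(f_{k,r}))$ with simple kernels. The limits through the odd integers are exactly the laws invariant under $x\mapsto-x$. Moreover,
\[
\lim_{k\to\infty,\ k\text{ even}}\ \sup_{f\in L^2(\mu^k)}\PP\big(I_k(f)>0\big)=1 .
\]
\end{cor}

We next return to empirical measures.

\begin{cor}\label{cor:emp}
Let $\nu$ be a probability law on $\bb{R}$.
\begin{enumerate}[(i)]
\item Under Assumption \ref{asu}, there are simple kernels $f_k$, depending only on $\nu$ and $\mu$, and a sequence $K_n\nearrow\infty$, such that $I_{k_n}^{(n)}(f_{k_n})\Rightarrow\nu$ for every sequence of even integers $k_n\to\infty$ with $k_n\le K_n$.
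\item Let $X_1,X_2,\ldots$ be i.i.d.\ with a non-atomic law $P_0$. There are bounded symmetric kernels $g_k$, each with $P_0$-integral zero in every variable, and a sequence $K_n\nearrow\infty$, such that
\[
n^{-k_n/2}\sum_{\substack{1\le i_1,\ldots,i_{k_n}\le n\\ \text{distinct}}}g_{k_n}(X_{i_1},\ldots,X_{i_{k_n}})\Rightarrow\nu
\]
for every sequence of even integers $k_n\to\infty$ with $k_n\le K_n$.
\end{enumerate}
\end{cor}

A Hadamard lacunary trigonometric series that converges on a set of positive measure has square-summable coefficients \cite[Chapter V]{zygmund}. For chaos series, no degree of lacunarity has this effect.

\begin{cor}\label{cor:series}
Let $\Lambda\subset\bb{N}_+$ be infinite. There is a series $\sum_{k\in\Lambda}I_k(f_k)$, not all of whose terms vanish, that converges absolutely to $0$ almost surely. If $\Lambda$ contains infinitely many integers of each parity, then every $X\in L^0(W)$ is the sum of an almost surely absolutely convergent series of this form.
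\end{cor}

The last corollary concerns the unit sphere $\bb{S}^{d-1}$ and the torus $\bb{T}^d=(\bb{R}/2\pi\bb{Z})^d$, both with normalized volume.

\begin{cor}\label{cor:eig}
Let $\varepsilon>0$. For every sufficiently large even $k$ there is $d_0$ with the following property. For all $d\ge d_0$ there are a spherical harmonic of degree $k$ on $\bb{S}^{d-1}$ and a solution of $-\Delta u=ku$ on $\bb{T}^d$, each of which takes values in $(1-\varepsilon,1+\varepsilon)$ on a set of measure greater than $1-\varepsilon$.
\end{cor}

Theorem \ref{thm:main} places no bound on the variances. The next result shows that this freedom is necessary, for instance if the limit is to be a Rademacher or a Poisson law.

\begin{prop}\label{prop:var}
Let $F_n\in\cl{H}_{k_n}$ with arbitrary orders $k_n\ge1$. Suppose that $\sup_n\E F_n^2<\infty$ and $F_n\Rightarrow\nu$. Then $\nu$ is centered, its support is an interval, and its restriction to $\bb{R}\setminus\{0\}$ is absolutely continuous.
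\end{prop}

Hypercontractivity gives a lower bound for $\PP(|F-1|\ge1/2)$, $F\in\cl{H}_k$, that is exponentially small in $k$. It can be replaced by a polynomial bound.

\begin{prop}\label{prop:rate}
There is an absolute constant $c>0$ such that $\PP(|F-1|\ge1/2)\ge c\,k^{-3}$ for all $k\in\bb{N}_+$ and $F\in\cl{H}_k$.
\end{prop}

Both propositions are proved in Section \ref{s:obstr}.

\begin{rem}
Convergence in probability in Theorem \ref{thm:main} cannot be strengthened to convergence in $L^1$ unless $X=0$. Indeed, the Ornstein-Uhlenbeck semigroup $T_t$ is contractive and strongly continuous on $L^1$. If $F_k\in\cl{H}_k$ and $F_k\to X$ in $L^1$ along a sequence of orders tending to infinity, then $T_tX=\lim e^{-kt}F_k=0$ for all $t>0$, so $X=0$. We do not know what happens in $L^p$ for $0<p<1$. Our proof also gives no useful rate, so we do not know whether the lower bound in Proposition \ref{prop:rate} is matched by any negative power of $k$.
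\end{rem}

\section{Proofs}\label{s:proofs}

\subsection{One Cauchy variable in several chaoses}\label{s:cauchy}

For $\bk=(k_1,\ldots,k_r)\in\bb{N}_0^r$, let $\cl{L}(\bk)$ be the weak closure of the set of laws of vectors in $\cl{H}_{k_1}\times\cdots\times\cl{H}_{k_r}$. By (F2) and (F3), it is also the weak closure of the set of laws of vectors of homogeneous sums of orders $k_1,\ldots,k_r$ in a common family $(\xi_i)$.

\begin{lem}\label{lem:dil}
For every $w\in\bb{N}_+$ we have $\cl{L}(\bk)\subset\cl{L}(w\bk)$.
\end{lem}

\begin{proof}
In a vector of homogeneous sums of orders $\bk$, replace each $\xi_i$ by
\[
N^{-1/2}\sum_{l=1}^N\xi_{i,l,1}\cdots\xi_{i,l,w},
\]
where all the new variables are independent. The result is a vector of homogeneous sums of orders $w\bk$. By the central limit theorem it converges in law to the original vector as $N\to\infty$.
\end{proof}

Fix an integer $b\ge2$. At the end we shall take $b=2$ and $b=3$.

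\begin{defn}
A random vector $(X_1,\ldots,X_r)$, defined on any probability space, has \emph{type} $\bk$ if its law belongs to the weak closure of $\bigcup_{m\ge0}\cl{L}(b^m\bk)$. We then call $k_i$ the \emph{index} of the coordinate $X_i$.
\end{defn}

A vector may have several types. Every vector in $\cl{H}_{k_1}\times\cdots\times\cl{H}_{k_r}$ has type $\bk$.

\begin{lem}\label{lem:rules}
\begin{enumerate}[(a)]
\item A limit in law of vectors of type $\bk$ has type $\bk$. A vector has type $\bk$ if and only if it has type $b\bk$.
\item From a vector of a given type one may delete coordinates. One may also adjoin any linear combination of coordinates that have a common index, giving it that index.
\item If $X$ and $X'$ are independent, of types $\bk$ and $\bk'$, then $\big(X,X',(X_iX_j')_{i,j}\big)$ has type $\big(\bk,\bk',(k_i+k_j')_{i,j}\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
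By Lemma \ref{lem:dil}, the sets $\cl{L}(b^m\bk)$ increase with $m$. This gives (a). Part (b) holds because each chaos is a linear space. For (c), approximate $X$ and $X'$ in law by vectors of homogeneous sums of orders $b^m\bk$ and $b^m\bk'$. By monotonicity we can use the same $m$ for both, and we can build them from disjoint families of the $\xi_i$. Their products are then homogeneous sums of orders $b^m(k_i+k_j')$, and the continuous mapping theorem applies.
\end{proof}

In the next two lemmas we fix $0<\alpha<1$, and constants may depend on $\alpha$. Put
\[
U_n=\xi_1\cdots\xi_n\in\cl{H}_n,\qquad \kappa=\E|\xi_1|^\alpha .
\]
Let $\E_\alpha$ denote expectation under the tilted law, for which the $\xi_i$ are i.i.d.\ with density $\kappa^{-1}|x|^\alpha\varphi(x)$, where $\varphi$ is the standard normal density. For every non-negative function $G$ of $\xi_1,\ldots,\xi_n$,
\begin{equation}\label{eq:tilt}
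\E\big[|U_n|^\alpha G\big]=\kappa^n\,\E_\alpha G .
\end{equation}

The first lemma is an instance of the stable limit laws for sums of random products \cite{bbm,cm}. We include the short proof.

\begin{lem}\label{lem:stable}
A random variable $S$ with characteristic function $e^{-|s|^\alpha}$ has type $(1)$.
\end{lem}

\begin{proof}
Under the tilted law, $\log|\xi_1|$ has the bounded density $2\kappa^{-1}e^{(\alpha+1)u}\varphi(e^u)$, with finite mean $\lambda$ and finite variance $\sigma^2>0$. Let $p_n$ be the tilted density of $\log|U_n|-n\lambda$. By the local limit theorem for densities \cite[Chapter VII]{petrov}, the functions $\sigma\sqrt{2\pi n}\,p_n$ are uniformly bounded and tend to $1$ pointwise. Also
\[
\int_{\bb{R}}e^{-\alpha u}\big(1-\cos(se^u)\big)\,du=C_\alpha|s|^\alpha,\qquad 0<C_\alpha<\infty .
\]
Hence, by \eqref{eq:tilt} and dominated convergence, for each $s\in\bb{R}$,
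\[
1-\E\cos\big(se^{-n\lambda}U_n\big)=(\kappa e^{-\alpha\lambda})^n\int_{\bb{R}}e^{-\alpha u}\big(1-\cos(se^u)\big)p_n(u)\,du=c_n\big(|s|^\alpha+o(1)\big),
\]
where $c_n=C_\alpha(\kappa e^{-\alpha\lambda})^n/(\sigma\sqrt{2\pi n})$. Jensen's inequality gives $e^{-\alpha\lambda}\le\E_\alpha|\xi_1|^{-\alpha}=1/\kappa$, so $c_n\to0$. Since $U_n$ is symmetric, the sum of $\lceil1/c_n\rceil$ independent copies of $e^{-n\lambda}U_n$ converges in law to $S$. This sum is a homogeneous sum of order $n$. Take $n=b^m$.
\end{proof}

The second lemma is the main estimate. It shows that, in $L^\alpha$, the order of $U_n$ can be raised by any even amount that is $o(n^{2/(1+\alpha)})$. What matters is that $2/(1+\alpha)>1$.

\begin{lem}\label{lem:raise}
For all $n\in\bb{N}_+$ and $j\in\bb{N}_0$ there is $U_{n,j}\in\cl{H}_{n+2j}$ such that
\[
\E|U_{n,j}-U_n|^\alpha\le C\left(\frac{(j+1)^{(1+\alpha)/2}}{n}\right)^{\alpha/2}\kappa^n .
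\]
\end{lem}

\begin{proof}
We use standard facts about the Laguerre polynomials $L_i^{(a)}$ \cite[Chapter V]{szego}. For $a>-1$ define $A_i^a$ by $\sum_iA_i^az^i=(1-z)^{-a-1}$. Then $A_i^a/(i+1)^a$ lies between two positive constants depending only on $a$. The polynomials $L_i^{(a)}$ have the generating function
\begin{equation}\label{eq:gen}
\sum_{i\ge0}L_i^{(a)}(t)z^i=(1-z)^{-a-1}e^{-tz/(1-z)} .
\end{equation}
They are orthogonal for the probability density proportional to $t^ae^{-t}$ on $(0,\infty)$, with squared norms $A_i^a$.

Let $h(x)=L_j^{(1/2)}(x^2/2)$. Then $xh(x)$ is a constant multiple of $H_{2j+1}(x)$. Under the tilted law, $\xi_1^2/2$ has density proportional to $t^\beta e^{-t}$, where $\beta=(\alpha-1)/2$. Comparing \eqref{eq:gen} for $a=1/2$ and $a=\beta$, and using $1/2-\beta=1-\alpha/2$, we obtain
\[
L_j^{(1/2)}=\sum_{i=0}^jA_{j-i}^{-\alpha/2}L_i^{(\beta)} .
\]
By orthogonality,
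\begin{align*}
\theta:=\E_\alpha h(\xi_1)&=A_j^{-\alpha/2}\ge c\,(j+1)^{-\alpha/2},\\
\E_\alpha h(\xi_1)^2&=\sum_{i=0}^j\big(A_{j-i}^{-\alpha/2}\big)^2A_i^\beta\le C\sum_{i=0}^j(j-i+1)^{-\alpha}(i+1)^\beta\le C(j+1)^{1-\alpha+\beta}.
\end{align*}
The last step uses $\alpha<1$ and $\beta>-1$. Therefore
\begin{equation}\label{eq:ratio}
\theta^{-2}\,\E_\alpha h(\xi_1)^2\le C(j+1)^{1+\beta}=C(j+1)^{(1+\alpha)/2}.
\end{equation}
Now define
\[
U_{n,j}=U_n\cdot\frac1{n\theta}\sum_{i=1}^nh(\xi_i).
\]
Each $U_nh(\xi_i)$ is a multiple of $H_{2j+1}(\xi_i)\prod_{l\ne i}\xi_l$, so $U_{n,j}\in\cl{H}_{n+2j}$ by (F2). By \eqref{eq:tilt}, Jensen's inequality and independence under the tilted law,
\[
\kappa^{-n}\,\E|U_{n,j}-U_n|^\alpha=\E_\alpha\Big|\frac1{n\theta}\sum_{i=1}^nh(\xi_i)-1\Big|^\alpha\le\left(\frac{\E_\alpha h(\xi_1)^2}{n\theta^2}\right)^{\alpha/2}.
\]
It remains to insert \eqref{eq:ratio}.
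\end{proof}

\begin{prop}\label{prop:cauchy}
Let $Y$ be a standard Cauchy variable and let $k_1,\ldots,k_r$ be positive even integers. Then $(Y,\ldots,Y)$ has type $\bk=(k_1,\ldots,k_r)$.
\end{prop}

\begin{proof}
Fix $0<\alpha<1$ and let $n=b^m$. Put $j_i=n(k_i-2)/2\in\bb{N}_0$ and
\[
V_0=\kappa^{-n/\alpha}U_n,\qquad V_i=\kappa^{-n/\alpha}U_{n,j_i}\in\cl{H}_{n(k_i-1)},\quad 1\le i\le r .
\]
Then $\E|V_0|^\alpha=1$. Since $j_i=O(n)$ and $(1+\alpha)/2<1$, Lemma \ref{lem:raise} gives
\begin{equation}\label{eq:close}
\E|V_i-V_0|^\alpha\to0\qquad\text{as }m\to\infty .
\end{equation}

Write $V=(V_1,\ldots,V_r)$, and let $S$ be as in Lemma \ref{lem:stable} and independent of $V$. By Lemma \ref{lem:rules}(a), $S$ has type $(n)$. By (b) and (c), the vector $SV$ has type $n\bk$, and hence type $\bk$. For the same reasons, $M^{-1/\alpha}$ times the sum of $M$ independent copies of $SV$ has type $\bk$. Its characteristic function at $s\in\bb{R}^r$ is
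\[
\Big(\E\exp\big(-|\langle s,V\rangle|^\alpha/M\big)\Big)^M\longrightarrow\exp\big(-\E|\langle s,V\rangle|^\alpha\big)\qquad\text{as }M\to\infty .
\]
The limit is continuous in $s$, so it is the characteristic function of a vector of type $\bk$.

Next let $m\to\infty$. By \eqref{eq:close} and the inequality $\big||x|^\alpha-|y|^\alpha\big|\le|x-y|^\alpha$, we have $\E|\langle s,V\rangle|^\alpha\to|s_1+\cdots+s_r|^\alpha$. Thus $(S,\ldots,S)$ has type $\bk$. Finally let $\alpha\uparrow1$.
\end{proof}

\subsection{Proofs of the limit theorems}\label{s:limit}

Let $Y_1,Y_2,\ldots$ be independent standard Cauchy variables.

\begin{lem}\label{lem:transform}
For $1\le j\le J$, let $Q_j$ be a real polynomial in $j-1$ variables, and put
\[
Z_j=\sum_{i=1}^jQ_i(Y_1,\ldots,Y_{i-1})\,Y_i .
\]
Then $Z_J$ has type $(2)$.
\end{lem}

\begin{proof}
Let $D$ bound the degrees of the $Q_j$, and choose $K=2b^s>2D$ with $s\in\bb{N}_0$. We show by induction on $j$ that
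\begin{equation}\label{eq:ind}
(Z_j,Y_1,\ldots,Y_j)\quad\text{has type}\quad(K,2,\ldots,2).
\end{equation}
This suffices, because types $(K)$ and $(2)$ coincide. For $j=0$ we have $Z_0=0$ and there is nothing to prove.

For the inductive step, first let $w$ be a power of $b$ and consider any
\[
F_0\in\cl{H}_{wK},\qquad F_1,\ldots,F_{j-1}\in\cl{H}_{2w}.
\]
By (F4),
\[
Q_j(F_1,\ldots,F_{j-1})=\sum_{l=0}^{wD}G_l,\qquad G_l\in\cl{H}_{2l}.
\]
The vector formed by all the $F_i$ and $G_l$ has a type in which each index is the order of the corresponding chaos. Let $Y$ be a standard Cauchy variable independent of this vector. The numbers
\[
2w\qquad\text{and}\qquad wK-2l,\quad 0\le l\le wD,
\]
are positive and even. By Proposition \ref{prop:cauchy}, the vector in which $Y$ is repeated $wD+2$ times has a type with these indices. Multiply $G_l$ by the coordinate $Y$ of index $wK-2l$. Each product has index $wK$, as does $F_0$. By Lemma \ref{lem:rules}(b) and (c), the vector
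\begin{equation}\label{eq:step}
\big(F_0+Q_j(F_1,\ldots,F_{j-1})\,Y,\ F_1,\ldots,F_{j-1},\ Y\big)
\end{equation}
has type $(wK,2w,\ldots,2w)$, and hence type $(K,2,\ldots,2)$.

By \eqref{eq:ind} for $j-1$, some sequence of such vectors $(F_0,\ldots,F_{j-1})$, with $w$ allowed to vary, converges in law to $(Z_{j-1},Y_1,\ldots,Y_{j-1})$. Along this sequence the vectors \eqref{eq:step} converge in law to $(Z_j,Y_1,\ldots,Y_j)$. Lemma \ref{lem:rules}(a) now gives \eqref{eq:ind} for $j$.
\end{proof}

The components $G_l$ need not remain tight along the sequence in the last paragraph. This causes no difficulty, because Proposition \ref{prop:cauchy} is applied after $F_0,\ldots,F_{j-1}$ have been fixed.

\begin{prop}\label{prop:one}
There are homogeneous sums $R_k$ of order $k$, for even $k$, such that $R_k\to1$ in probability as $k\to\infty$.
\end{prop}

\begin{proof}
\textbf{Step 1.} We show that the constant $1$ has type $(2)$. The Cauchy random walk is recurrent by the Chung-Fuchs criterion \cite{cf}, since $\int_{-1}^1(1-e^{-|s|})^{-1}ds=\infty$. Its steps have full support, so it visits every open interval almost surely. Hence, for $\varepsilon>0$,
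\[
T=\min\{j\ge1:\ |Y_1+\cdots+Y_j-1|<\varepsilon\}
\]
is almost surely finite. The indicator of $\{T\ge j\}$ is a Borel function of $Y_1,\ldots,Y_{j-1}$. By the theorems of Lusin and Weierstrass, it is a limit in probability of polynomials in these variables. Lemmas \ref{lem:transform} and \ref{lem:rules}(a) therefore show that
\[
\sum_{j=1}^J\mathbf{1}_{\{T\ge j\}}Y_j=Y_1+\cdots+Y_{\min(T,J)}
\]
has type $(2)$. Let $J\to\infty$ and then $\varepsilon\to0$.

\noindent\textbf{Step 2.} Fix $0<\varepsilon<1$. Call an order $k$ \emph{good} if some homogeneous sum $R$ of order $k$ satisfies $\PP(|R-1|<\varepsilon)>1-\varepsilon$. This inequality defines a weakly open set of laws, so $k$ is good as soon as $\cl{L}(k)$ meets that set. By Lemma \ref{lem:dil}, positive multiples of a good order are good. By Step 1 with $b=2$ and with $b=3$, there is $m$ such that both $2\cdot2^m$ and $2\cdot3^m$ are good.

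Since $2^m$ and $3^m$ are coprime, every sufficiently large even $k$ can be written as $k=2u2^m+2v3^m$ with $u,v\in\bb{N}_+$. So $k$ is a sum of two good orders. Multiply two corresponding homogeneous sums built from disjoint families of the $\xi_i$. The product is a homogeneous sum $R$ of order $k$ with $\PP(|R-1|<3\varepsilon)>1-2\varepsilon$. As $\varepsilon$ is arbitrary, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The converse follows from (F1), because $X\mapsto\check X$ is linear and preserves $\|\cdot\|_0$.

For the direct statement, let $X$ be even or odd, and let all orders below have the parity of $X$. By (F3) it suffices to prove that
\begin{equation}\label{eq:dist}
\inf_{F\in\cl{H}_k}\|F-X\|_0\to0\qquad\text{as }k\to\infty .
\end{equation}
Let $\varepsilon>0$. The truncations $X\mathbf{1}_{\{|X|\le M\}}$ are bounded and have the parity of $X$. By (F1) and (F3), there are finitely many homogeneous sums $G_l$ of orders $l$, in common variables $\xi_1,\ldots,\xi_d$, such that $\|X-\sum_lG_l\|_0<\varepsilon$. Realize the sums of Proposition \ref{prop:one} in further variables $\xi_{d+1},\xi_{d+2},\ldots$. For large $k$, each $k-l$ is positive and even, and
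\[
F_k=\sum_lG_lR_{k-l}
\]
is a homogeneous sum of order $k$. Since $F_k\to\sum_lG_l$ in probability, the upper limit in \eqref{eq:dist} is at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:law}]
Any law on $\bb{R}^r$ is the law of $\Phi(|\xi_1|)$ for some Borel map $\Phi$, and the coordinates of this vector are even. If the law is symmetric, it is also the law of $\operatorname{sgn}(\xi_1)\Phi(|\xi_1|)$, whose coordinates are odd. Apply Theorem \ref{thm:main} to each coordinate. Vectors of integrals of odd order have symmetric laws by (F1), and so do their limits. The last assertion follows by taking $X=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:emp}]
(i) Choose simple kernels with $I_k(f_k)\Rightarrow\nu$ along even $k$. We use a diagonal argument, as in \cite{bc}. By \eqref{eq:bc} there are $n_1<n_2<\cdots$ such that, for $n\ge n_K$ and all even $k\le K$, the L\'evy distance between the laws of $I_k^{(n)}(f_k)$ and $I_k(f_k)$ is at most $1/K$. Put $K_n=\max\{K:n_K\le n\}$ for $n\ge n_1$. The claim follows from the triangle inequality.

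(ii) Write $I_k(f_k)$ as a homogeneous sum $\sum_Sc_S\prod_{i\in S}\xi_i$. Since $P_0$ is non-atomic, $L^2(P_0)$ contains an orthonormal sequence $(\rho_i)$ of bounded centered functions. Let $g_k$ be the symmetrization of $\sum_Sc_S\bigotimes_{i\in S}\rho_i$. For fixed $k$, the limit theorem for degenerate U-statistics \cite{dm} shows that the normalized sum converges in law to the multiple integral of $g_k$ with control measure $P_0$. That integral has the law of $\sum_Sc_S\prod_{i\in S}\xi_i$. Conclude as in (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:series}]
Suppose that $X$ is even or odd and that $\Lambda$ contains infinitely many integers of that parity. Applying \eqref{eq:dist} to successive remainders, we find $k_1<k_2<\cdots$ in $\Lambda$, all of that parity, and $F_i\in\cl{H}_{k_i}$, such that $\|X-F_1-\cdots-F_j\|_0\le2^{-j}$ for all $j$. Then $\sum_i\|F_i\|_0<\infty$. Hence $\sum_i|F_i|<\infty$ almost surely, and $\sum_iF_i=X$.

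For a general $X$, treat $X^{\mathrm{even}}$ and $X^{\m{}\mathrm{odd}}$ separately. For the first assertion, pick $k_0\in\Lambda$ whose parity occurs infinitely often in $\Lambda$, and a non-zero $F_0\in\cl{H}_{k_0}$. Then represent $-F_0$ using only orders larger than $k_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eig}]
For large even $k$, Proposition \ref{prop:one} gives a multilinear homogeneous polynomial $Q$ of degree $k$ with $\PP(|Q(\xi_1,\ldots,\xi_r)-1|<\varepsilon)>1-\varepsilon$. Being multilinear, $Q$ is harmonic. Thus for $d\ge r$ the function $Q(\sqrt d\,x_1,\ldots,\sqrt d\,x_r)$ is a spherical harmonic of degree $k$ on $\bb{S}^{d-1}$.

On $\bb{T}^d$, choose $r$ disjoint blocks of $N=\lfloor d/r\rfloor$ coordinates $\theta_{i,l}$, and substitute $\sqrt{2/N}\sum_{l=1}^N\cos\theta_{i,l}$ for $\xi_i$. The result $u$ is a linear combination of products of $k$ cosines of distinct coordinates, so $-\Delta u=ku$.

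In both cases the vector of arguments of $Q$ converges in law to $(\xi_1,\ldots,\xi_r)$ as $d\to\infty$. The portmanteau theorem completes the proof.
\end{proof}

\subsection{Restrictions valid for all orders}\label{s:obstr}

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

\begin{proof}[Proof of Proposition \ref{prop:var}]
By (F3) and scaling, we may assume that the $F_n$ are homogeneous sums with $\E F_n^2\le1$. Put $G_n=|\nabla F_n|/\sqrt{k_n}$. By (F5), $\E G_n^2\le1$ and $\E|\nabla^2F_n|^2\le k_n^2$. Where $G_n>0$, we have $|\nabla G_n|\le|\nabla^2F_n|/\sqrt{k_n}$.

Let $\phi$ be smooth and bounded with bounded derivative, let $\eta>0$, and put $\psi(t)=t\chi'(t)$. Apply \eqref{eq:ibp} with $g=\phi(F_n)\chi(G_n/\eta)$, which is smooth because $\chi$ is constant near $0$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:loc}
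\Big|\E\big[F_n\phi(F_n)\chi(G_n/\eta)\big]-\E\big[\phi'(F_n)G_n^2\chi(G_n/\eta)\big]\Big|\le\|\phi\|_\infty\big(\E\,\psi(G_n/\eta)^2\big)^{1/2}.
\end{equation}
Along a subsequence, $(F_n,G_n)\Rightarrow(F,G)$, where $F$ has law $\nu$ and $\E G^2\le1$. Since $(F_n)$ is uniformly integrable, \eqref{eq:loc} also holds for $(F,G)$.

The function $\psi$ is bounded and supported in $[1,2]$. So the right-hand side of \eqref{eq:loc} for $(F,G)$ tends to zero both as $\eta\to0$ and as $\eta\to\infty$. These two limits give, respectively,
\begin{equation}\label{eq:two}
\E\big[F\phi(F)\mathbf{1}_{\{G=0\}}\big]=0,\qquad \E[F\phi(F)]=\E\big[\phi'(F)G^2\big].
\end{equation}
The first identity, with $\phi=\arctan$, shows that $F=0$ almost surely on $\{G=0\}$. The second, with $\phi=1$, gives $\E F=0$.

We finish as in the proof of the density formula of \cite{nv}. Taking for $\phi$ the primitive of a smooth compactly supported function, we see from \eqref{eq:two} that the measure $B\mapsto\E[G^2\mathbf{1}_B(F)]$ has the Lebesgue density $y\mapsto\E[F\mathbf{1}_{\{F>y\}}]$. If $B$ is Lebesgue-null, then $G=0$, and hence $F=0$, almost surely on $\{F\in B\}$. This proves absolute continuity away from $0$. Finally, since $\E F=0$, the density above is positive strictly between the essential infimum and the essential supremum of $F$. So the support of $\nu$ has no gap.
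\end{proof}

The last proof uses the restriction of a polynomial to a random ellipse, as in \cite{kane}, and the simultaneous control of all its derivatives at a typical point, in the spirit of \cite{km}. We also need the Carbery-Wright inequality \cite[Theorem 8]{cw}. It states that, for an absolute constant $C$, every non-zero polynomial $Q$ of degree at most $j$ in a standard Gaussian vector satisfies
\begin{equation}\label{eq:cw}
\PP(|Q|\le a)\le Cj\,\big(a/\|Q\|_2\big)^{1/j},\qquad a>0 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
By (F3) and the portmanteau theorem, we may assume that $F$ is a homogeneous sum, viewed as a polynomial on $\bb{R}^d$. Put $p=\PP(|F-1|\ge1/2)$. Let $x,y$ be independent standard Gaussian vectors, and consider
\[
t(\theta)=F(x\cos\theta+y\sin\theta),\qquad M=\max_\theta|t(\theta)| .
\]
The function $t$ is a trigonometric polynomial of degree at most $k$, so Bernstein's inequality gives $|t^{(j)}|\le k^jM$. In particular, if $M>3$, then $|t|>3/2$ on an arc of length $1/k$. The set $\{\theta:|t(\theta)-1|\ge1/2\}$ has expected length $2\pi p$, and therefore $\PP(M>3)\le2\pi kp$. Let $A$ be the set of $x$ with $\PP(M>3\mid x)\le1/2$. Then $\PP(x\notin A)\le4\pi kp$.

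Fix $x\in A$. Then $|F(x)|\le3$. For $1\le j\le k$, the derivative $t^{(j)}(0)$ is a polynomial in $y$ of degree at most $j$, and its part of degree $j$ is $\nabla^jF(x)[y,\ldots,y]$. Its $L^2$ norm in $y$ is thus at least $\sqrt{j!}\,|\nabla^jF(x)|$. On the other hand, $|t^{(j)}(0)|\le3k^j$ with probability at least $1/2$. By \eqref{eq:cw} and $j!\ge(j/e)^j$,
\[
|\nabla^jF(x)|\le\frac{3(2Cjk)^j}{\sqrt{j!}}\le3(\Omega/2)^j,\qquad\text{where }\Omega=4\sqrt e\,Ck^{3/2}.
\]
Consequently the polynomial $\Psi=\sum_{j=0}^k\Omega^{-2j}|\nabla^jF|^2$ is at most $12$ on $A$. At every point we have $F^2\le\Psi$ and $|\nabla F|\le\Omega\sqrt\Psi$, and by the Cauchy-Schwarz inequality
\[
|\nabla\Psi|\le2\sum_{j=0}^{k}\Omega^{-2j}|\nabla^jF|\,|\nabla^{j+1}F|\le2\Omega\Psi .
\]

Apply \eqref{eq:ibp} with $g=\chi(\Psi/12)$. The gradient of $g$ vanishes unless $12<\Psi<24$, so
\[
\E[Fg]\le Ck^{-1}\Omega^2\,\PP(x\notin A)\le Ck^3p .
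\]
On $\{|F-1|<1/2\}$ we have $Fg\ge0$, and on the intersection of this set with $A$ we have $Fg\ge1/2$. Everywhere, $|Fg|\le\sqrt{24}<5$. Hence
\[
\E[Fg]\ge\tfrac12(1-p-4\pi kp)-5p .
\]
Together the two bounds give $1/2\le Ck^3p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bc} S. Bai and J. Chen. Empirical limit theorems for Wiener chaos. arXiv:2310.15462, 2023.

\bibitem{bbm} G. Ben Arous, L. V. Bogachev and S. A. Molchanov. Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields} 132 (2005), 579--612.

\bibitem{cw} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\bb{R}^n$. \emph{Math. Res. Lett.} 8 (2001), 233--248.

\bibitem{cf} K. L. Chung and W. H. J. Fuchs. On the distribution of values of sums of random variables. \emph{Mem. Amer. Math. Soc.} 6 (1951).

\bibitem{cm} M. Cranston and S. Molchanov. Limit laws for sums of products of exponentials of iid random variables. \emph{Israel J. Math.} 148 (2005), 115--136.

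\bibitem{df} H. Donnelly and C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. \emph{Invent. Math.} 93 (1988), 161--183.

\bibitem{dudley} R. M. Dudley. Wiener functionals as It\^o integrals. \emph{Ann. Probab.} 5 (1977), 140--141.

\bibitem{dm} E. B. Dynkin and A. Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.} 11 (1983), 739--745.

\bibitem{hmp} R. Herry, D. Malicet and G. Poly. Limit distributions for polynomials with independent and identically distributed entries. arXiv preprint, 2024.

\bibitem{ito} K. It\^o. Multiple Wiener integral. \emph{J. Math. Soc. Japan} 3 (1951), 157--169.

\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{kane} D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity} 20 (2011), 389--412.

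\bibitem{km} Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. In \emph{37th Computational Complexity Conference}, 2022.

\bibitem{major} P. Major. The limit behavior of elementary symmetric polynomials of i.i.d.\ random variables when their order tends to infinity. \emph{Ann. Probab.} 27 (1999), 1980--2010.

\bibitem{mt} \'A. D. Mart\'inez and F. Torres de Lizaur. Distribution symmetry of toral eigenfunctions. \emph{Rev. Mat. Iberoam.} 38 (2022).

\bibitem{ms} T. F. M\'ori and G. J. Sz\'ekely. Asymptotic behaviour of symmetric polynomial statistics. \emph{Ann. Probab.} 10 (1982), 124--131.

\bibitem{mw} S. Muirhead and I. Wigman. Sign-balance of random Laplace eigenfunctions. arXiv:2604.22567, 2026.

\bibitem{nps} F. Nazarov, L. Polterovich and M. Sodin. Sign and area in nodal geometry of Laplace eigenfunctions. \emph{Amer. J. Math.} 127 (2005), 879--910.

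\bibitem{np12} I. Nourdin and G. Poly. Convergence in law in the second Wiener/Wigner chaos. \emph{Electron. Commun. Probab.} 17 (2012), no.\ 36.

\bibitem{np13} I. Nourdin and G. Poly. Convergence in total variation on Wiener chaos. \emph{Stochastic Process. Appl.} 123 (2013), 651--674.

\bibitem{nv} I. Nourdin and F. G. Viens. Density formula and concentration inequalities with Malliavin calculus. \emph{Electron. J. Probab.} 14 (2009), 2287--2309.

\bibitem{nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Second edition, Springer, 2006.

\bibitem{nupe} D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33 (2005), 177--193.

\bibitem{petrov} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

\bibitem{schreiber} M. Schreiber. Fermeture en probabilit\'e de certains sous-espaces d'un espace $L^2$. \emph{Z. Wahrsch. Verw. Gebiete} 14 (1969), 36--48.

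\bibitem{szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. Fourth edition, American Mathematical Society, 1975.

\bibitem{talalyan} A. A. Talalyan. The representation of measurable functions by series. \emph{Russian Math. Surveys} 15 (1960), no.\ 5.

\bibitem{zygmund} A. Zygmund. \emph{Trigonometric Series}. Second edition, Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
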